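# The Limits of Anonymous Tolling in Traffic Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymous toll charges all vehicles on a road the same amount, however much congestion each one causes. The known limitations of such tolls in mixed autonomy come from particular examples, which leaves open how much they can achieve on other networks. We determine the largest factor by which they can reduce the social cost of the worst equilibrium, when latencies are affine and tolls are arbitrary continuous functions of the flows. The factor is $4/3$ on parallel roads. It is $2(d+1)/(d+2)<2$ on series-parallel networks of depth $d$ with one source and destination. Both values are suprema over the number $m$ of vehicle types and their asymmetry $k$. For general networks whose source-destination pairs share one vehicle mix, we find the exact factor for every $m$ and $k$. It is below $m$ for $m\ge2$, and at most $4/3+\ln k$ if the types are ordered in the same way on every road. Finally, for a fixed number $m\ge 2$ of ordered types, the best Price of Anarchy that anonymous tolls can guarantee is $(1+o(1))(k/4)^{1-1/(2^m-1)}$ as $k\to\infty$.

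## I. INTRODUCTION

Autonomous and human-driven vehicles keep different headways, so the delay on a road depends on which vehicles use it. If one type can congest a road $k$ times as much as another, selfish routing can cost $k$ times the optimum [2]. Lazar and Pedarsani [1] show that, with affine latencies, tolls that distinguish between types remove this loss. On parallel roads an arbitrarily small distinction suffices. Since distinguishing between vehicles raises questions of fairness and privacy, they also propose anonymous tolls. These have a Price of Anarchy of at most $4k^2/(3k+1)$, only slightly below their untolled bound of $4k/3$.

As they point out, comparing two worst-case bounds does not tell us what the tolls accomplish on a given network. Better anonymous tolls might remove most of the inefficiency on many networks and fail only on special ones. We therefore study the *gain* of a network: the cost of its worst untolled equilibrium, divided by the cost of its worst equilibrium under the best anonymous tolls. The designer knows the entire instance and may use subsidies and continuous flow-dependent tolls. Latencies are affine throughout.

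Our contributions are the following.

- We prove that the gain is at most $4/3$ on every parallel network, and at most $2(d+1)/(d+2)$ on every series-parallel network of depth $d$. We construct networks showing that the bound is best possible for every $d$, and that nested Wheatstone networks have unbounded gain.
- For general networks with a common vehicle mix, we determine the supremum of the gain for every $m$ and $k$, both for arbitrary types and for ordered types.
- For a fixed number of ordered types, we determine the best Price of Anarchy of anonymous tolls as $k\to\infty$, including the leading constant. For two types it is $(1+o(1))(k/4)^{2/3}$.

**Previous Work.** Mehr and Horowitz [5] give a network in which anonymous tolls cannot induce the optimum. The work closest to ours is the two-road example of [3], [4], which is also used in [1]. There, fixed anonymous tolls lower the worst equilibrium cost only from $2k$ to $(7k+3)/4-1/(k+1)$. That argument follows a bad equilibrium as flow leaves the tolled road, and our Lemmas 2 and 3 extend the idea to all series-parallel networks. For two ordered types, [2] places the untolled Price of Anarchy between $1+k/(2\sqrt k+1)$ and $4k/3$.

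With one vehicle type, the largest benefit of tolls or road closures is $4/3$ [7], [8]. Cole, Dodis and Roughgarden [9] study the largest benefit of tolls when payments count as a cost. Milchtaich [10] relates series-parallel structure to Braess's paradox, and [6] exhibits Braess-like effects of autonomy. Our Lemma 4 adapts Variational Inequality arguments from [11], [12], and the function $\Phi$ below appears in Perakis's bound for asymmetric costs with a positive definite Jacobian [11]. Weighting the equilibrium conditions of different users differently, as we do for Theorem 3, is a standard primal-dual device [13].

## II. MODEL

We use the model of [1]. A directed network has roads $i\in[n]$ and carries nonatomic flow of types $j\in[m]$. Each source-destination pair has a fixed demand for each type, to be routed on simple paths. A routing $z$ places the vector $z_i=(z_i^1,\dots,z_i^m)$ on road $i$, and $\mathcal Z$ is the polytope of feasible routings. We write $|v|$ for the sum of the entries of $v\ge0$. The latencies and the social cost are
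$$c_i(z_i)=b_i+\langle a_i,z_i\rangle,\qquad C(z)=\sum_i|z_i|\,c_i(z_i),$$
with $a_i\ge0$ and $b_i\ge0$. The optimal cost is $C^*$.

The *asymmetry is at most $k$* if $a_i^j\le k a_i^{j'}$ for all $i,j,j'$. This permits roads of constant latency, including zero. The types are *ordered* if $a_i^1\le\dots\le a_i^m$ on every road. For two types this is the assumption, made in [5], that autonomous vehicles never need more headway than human drivers. The network has a *common mix* if the demand vector of every source-destination pair is a multiple of one probability vector $p$. This always holds when there is only one pair.

**Definition 1.** An *anonymous toll* is a family of continuous functions $\tau_i:\mathcal Z\to\mathbb R$. Every user of road $i$ incurs the cost $c_i(z_i)+\tau_i(z)$. The toll is *fixed* if each $\tau_i$ is constant. A routing is an *equilibrium* if every used path is a cheapest path for its pair.

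Let $\mathcal X=\{(|z_i|)_{i\in[n]}:z\in\mathcal Z\}$ be the polytope of *aggregate flows*. Since all types face the same costs, $z$ is an equilibrium if and only if
$$\sum_i\big(c_i(z_i)+\tau_i(z)\big)\big(x_i'-|z_i|\big)\ge0\qquad\text{for all }x'\in\mathcal X.\tag{1}$$

**Definition 2.** Let $W(\tau)$ be the largest social cost of an equilibrium under $\tau$. The *gain* of a network with $W(0)>0$ is
$$\Gamma=W(0)\big/\inf_\tau W(\tau),$$
where the infimum is over anonymous tolls.

As in [1], payments are not part of the social cost, and a toll is judged by its worst equilibrium. A road can be *closed* by a fixed toll that exceeds every possible path cost without it.

Our lower bounds on $W(\tau)$ rest on the fact that anonymous tolls can steer the aggregate flow but cannot choose which types make it up. Call a continuous map $Z:\mathcal X\to\mathcal Z$ a *lifting* if $|Z_i(x)|=x_i$ for all $i$ and $x$.

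**Lemma 1.** For every lifting $Z$ and every anonymous toll $\tau$,
$$W(\tau)\ge\min_{x\in\mathcal X}C(Z(x)).$$

*Proof.* For any continuous map $G$ from a nonempty compact convex set $\mathcal X\subset\mathbb R^n$ to $\mathbb R^n$, some $x\in\mathcal X$ satisfies $\langle G(x),x'-x\rangle\ge0$ for all $x'\in\mathcal X$ [14]. Take $G_i(x)=c_i(Z_i(x))+\tau_i(Z(x))$. By (1), $Z(x)$ is an equilibrium. ∎

## III. SERIES-PARALLEL NETWORKS

A series-parallel network is built from single roads by series and parallel compositions, and all demand travels between its two terminals. A single road has *depth* $0$. A series composition of any number of networks of depth at most $d$ has depth at most $d$. A parallel composition of any number of them has depth at most $d+1$. Thus parallel roads have depth $1$.

**Theorem 1.** On every series-parallel network of depth at most $d$, with any number of types and any asymmetry,
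$$\Gamma\le\frac{2(d+1)}{d+2}.$$
For each $d$, the bound is approached by networks of depth at most $d$ and finite asymmetry, using fixed nonnegative tolls.

We construct a lifting that preserves much of the congestion of a given routing. At a parallel split, each branch receives as large a multiple of its original traffic as is available and fits. The displaced vehicles fill the remaining room.

**Lemma 2.** Fix vectors $v_1,\dots,v_R\in\mathbb R^m_{\ge0}$. Let $\sigma\in[0,1]$, let $u\ge\sigma\sum_rv_r$, and let $F_1,\dots,F_R\ge0$ sum to $|u|$. Put $\sigma_r=\min\{\sigma,F_r/|v_r|\}$, with $\sigma_r=\sigma$ if $v_r=0$. There are vectors $u_r$, continuous in $(\sigma,u,F)$, such that
$$u_r\ge\sigma_rv_r,\qquad|u_r|=F_r,\qquad\sum_ru_r=u.$$

*Proof.* Let $e_r=F_r-\sigma_r|v_r|\ge0$ and $y=u-\sum_r\sigma_rv_r\ge0$. Then $|y|=\sum_re_r$. Set
$$u_r=\sigma_rv_r+e_r\,y/|y|,$$
omitting the last term if $y=0$. The three properties are immediate. The last term has norm $e_r\le|y|$, so it is also continuous where $y=0$. ∎

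Define $\beta_d=d/(2d+2)$. This sequence is increasing and satisfies
$$4\beta_d(1-\beta_{d-1})=1.\tag{2}$$
Fix a routing $\hat z$. For each network $H$ in the series-parallel decomposition, let $v_H$ be the vector of flows that cross $H$ under $\hat z$. Let $L_H$ be the least latency of a path across $H$ under $\hat z$.

**Lemma 3.** Let $H$ have depth at most $d$. Let $\sigma\in[0,1]$, let $u\ge\sigma v_H$, and let $x$ be an aggregate flow of value $|u|$ across $H$. There is a routing of $u$ across $H$ with aggregate flow $x$, continuous in $(\sigma,u,x)$, whose social cost is at least
$$L_H\big(\sigma|u|-\beta_d\,\sigma^2|v_H|\big).$$

*Proof.* We use induction on the decomposition. On a single road $i$, we have $c_i(u)\ge c_i(\sigma v_H)\ge\sigma L_H$, which suffices. In a series composition, we apply the hypothesis to each component with the same $\sigma$ and $u$. The components have the same vector $v_H$, and their shortest latencies add up to $L_H$.

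Now let $H$ be a parallel composition of networks $H_r$ of depth at most $d-1$. Write $v_r=v_{H_r}$, and let $F_r$ be the amount that $x$ sends across $H_r$. Take $\sigma_r$ and $u_r$ from Lemma 2, and apply the hypothesis to $H_r$ with these values. The resulting routing is continuous in $(\sigma,u,x)$, and its cost on $H_r$ is at least
$$L_{H_r}\big(\sigma_rF_r-\beta_{d-1}\sigma_r^2|v_r|\big).$$
The bracket is nonnegative because $F_r\ge\sigma_r|v_r|$. Also $L_{H_r}\ge L_H$. After summing over $r$, it is therefore enough to show that
$$\sigma_rF_r-\beta_{d-1}\sigma_r^2|v_r|\ \ge\ \sigma F_r-\beta_d\sigma^2|v_r|.$$
If $\sigma_r=\sigma$, this follows from $\beta_{d-1}\le\beta_d$. Otherwise $F_r=\sigma_r|v_r|$, and the left side minus the right side is
$$|v_r|\big((1-\beta_{d-1})\sigma_r^2-\sigma\sigma_r+\beta_d\sigma^2\big).$$
By (2), the bracket is a perfect square. ∎

*Proof of Theorem 1.* Let $\hat z$ be a worst untolled equilibrium. Apply Lemma 3 to the whole network $H$ with $\sigma=1$ and $u=v_H$. This gives a lifting with
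$$C(Z(x))\ge(1-\beta_d)L_H|v_H|=(1-\beta_d)W(0)$$
for every $x$. Lemma 1 gives $\Gamma\le1/(1-\beta_d)$, which is the stated bound. The matching construction is in Appendix A. ∎

**Remark 1.** On parallel roads the bound is $4/3$, which Pigou's example attains with one type [7]. Thus, on *every* parallel network, every anonymous toll leaves an equilibrium of cost at least $\frac34W(0)$. When all coefficients are positive, any positive differentiation achieves $C^*$ [1, Theorem 5], which can be as small as $W(0)/k$.

Once Wheatstone networks may be nested, no constant bound remains.

**Proposition 1.** For every $h\ge1$ and $\varepsilon>0$, there is a network of $h$ levels of nested Wheatstone networks, with one source-destination pair, $3^h$ types and finite asymmetry, such that $\Gamma\ge(4/3)^h-\varepsilon$.

The proof is in Appendix B.

## IV. GENERAL NETWORKS

On general networks with a common mix, the gain is limited by the number of types. For $Q\ge1$, define
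$$\Phi(Q)=\begin{cases}4/(4-Q)&Q\le2,\\ Q&Q\ge2.\end{cases}$$
Then
$$\frac1{\Phi(Q)}=\min_{0\le\theta\le1}\Big(1-\theta+\frac{\theta^2}Q\Big),\tag{3}$$
with the minimum attained at $\theta=\min\{1,Q/2\}$. Let
$$Q_{m,k}=\frac{mk}{m+k-1},\qquad Q^{\rm ord}_{m,k}=\frac{m\,(1-k^{-1/m})}{1-k^{-1}},\qquad Q^{\rm ord}_{m,1}=1.$$

**Theorem 2.** Fix $m\ge1$ and $k\ge1$. Over networks with $m$ types, a common mix and asymmetry at most $k$, the supremum of $\Gamma$ is $\Phi(Q_{m,k})$. If the types are also required to be ordered, it is $\Phi(Q^{\rm ord}_{m,k})$. Both values are approached with one source-destination pair, using only road closures.

**Remark 2.** For $m\ge2$, the first value is less than $m$ and tends to $m$ as $k\to\infty$. For $k>1$ we have $Q^{\rm ord}_{m,k}\le k\ln k/(k-1)\le1+\ln k$. Since $\Phi(Q)\le Q+1/3$, the second value is at most $4/3+\ln k$ for every $m$. For two types, the values are
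$$\frac{2(k+1)}{k+2}\qquad\text{and}\qquad\frac{2(\sqrt k+1)}{\sqrt k+2}.$$
Because closures suffice, the theorem also gives the exact severity of Braess's paradox for worst equilibria in these classes.

### A. Upper Bound

**Lemma 4.** Let $\hat z$ be an untolled equilibrium, let $y$ be a routing, and let $Q\ge1$. Suppose that numbers $\alpha_i,g_i\ge0$ satisfy
$$\langle a_i,\hat z_i\rangle\le Q\alpha_ig_i,\qquad\langle a_i,y_i\rangle\ge\alpha_i|y_i|,\qquad\sum_ic_i(\hat z_i)g_i\le C(\hat z).$$
Then $C(\hat z)\le\Phi(Q)\,C(y)$.

*Proof.* Write $\ell_i=\langle a_i,\hat z_i\rangle$ and $x_i=|y_i|$. For any $\gamma\ge1$,
$$\ell_ix_i\le x_i\sqrt{Q\alpha_ig_i\ell_i}\le\gamma\alpha_ix_i^2+\frac Q{4\gamma}\ell_ig_i.$$
By (1),
$$C(\hat z)\le\sum_i(b_i+\ell_i)x_i\le\gamma C(y)+\frac Q{4\gamma}C(\hat z).$$
Choose $\gamma=\max\{1,Q/2\}$ and rearrange. ∎

*Proof of the upper bounds in Theorem 2.* Since the mix $p$ is common, $Z_i(x)=x_ip$ is a lifting. Let $\hat z$ be a worst untolled equilibrium. Type $j$ makes up the fraction $p^j$ of every pair's demand, and all users of a pair have the same latency. Hence
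$$\sum_ic_i(\hat z_i)\hat z_i^j=p^j\,C(\hat z).\tag{4}$$
Put $\alpha_i=\langle a_i,p\rangle$. Suppose we have numbers $q_j\ge0$ with $\sum_jq_j\le Q$ and $p^ja_i^j\le q_j\alpha_i$ for all $i,j$. Set
$$g_i=\frac1Q\sum_{j:\,p^j>0}q_j\frac{\hat z_i^j}{p^j}.$$
Then the hypotheses of Lemma 4 hold for every $y=Z(x)$, the last one by (4). Lemma 1 now gives $\Gamma\le\Phi(Q)$. It remains to choose the $q_j$.

For arbitrary types, $\alpha_i\ge a_i^j\big(p^j+(1-p^j)/k\big)$, so we may take
$$q_j=\frac{kp^j}{1+(k-1)p^j}.$$
This is concave in $p^j$. The sum is therefore largest when $p^j=1/m$ for all $j$, where it equals $Q_{m,k}$.

For ordered types and $k>1$, let $T_j=1+(k-1)\sum_{l\ge j}p^l$, so that $T_1=k$ and $T_{m+1}=1$. We have $a_i^l\ge a_i^j$ for $l\ge j$, and $a_i^l\ge a_i^j/k$ for $l<j$. Thus $\alpha_i\ge a_i^jT_j/k$, and we may take
$$q_j=\frac{kp^j}{T_j}=\frac k{k-1}\Big(1-\frac{T_{j+1}}{T_j}\Big).$$
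The $m$ ratios $T_{j+1}/T_j$ have product $1/k$, so their sum is at least $mk^{-1/m}$. Hence $\sum_jq_j\le Q^{\rm ord}_{m,k}$. For $k=1$ the two cases coincide. ∎

**Remark 3.** The proof bounds the cost of every routing of the form $z_i=x_ip$. It therefore also applies to a central planner who dictates routes at random, independently of vehicle type.

### B. Matching Construction

*Proof of tightness in Theorem 2.* Let $Q$ be $Q_{m,k}$ or $Q^{\rm ord}_{m,k}$. We first choose a mix $p$ and coefficient vectors $A_1,\dots,A_m$ satisfying
$$\langle A_j,p\rangle=1,\qquad p^jA_j^j=Q/m.\tag{5}$$

- For arbitrary types, take $p^j=1/m$. Let $A_j$ be proportional to the vector with $k$ in position $j$ and $1$ elsewhere.
- For ordered types and $k>1$, take $T_j=k^{1-(j-1)/m}$ and $p^j=(T_j-T_{j+1})/(k-1)$. Let $A_j$ be proportional to the vector with $k$ in positions $j,\dots,m$ and $1$ elsewhere.

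In each case, normalizing $A_j$ by the first equation of (5) gives the second.

Choose integers $K\ge1$ and $N\ge\max\{2,mK\}$, and put $\theta=mK/N$. The network has $N$ lanes, indexed by $l$ modulo $N$. Lane $l$ consists of roads $(l,1),\dots,(l,N)$, and these $N^2$ roads have pairwise distinct endpoints. Connectors of latency zero lead from the source to each $(l,1)$, and from each $(l,N)$ to the destination. For $t<N$, a *straight* connector leads from $(l,t)$ to $(l,t+1)$, and a *diagonal* connector leads from $(l,t)$ to $(l+1,t+1)$. These also have latency zero.

Assign $K$ lanes to each type. A road in a lane of type $j$ has latency $(\theta/Q)\langle A_j,z_i\rangle$. A road in an unassigned lane has constant latency $1/N$. The demand vector is $p$.

Without tolls, let each type split equally among its own lanes and drive straight. By (5), every road $(l,t)$ has latency $1/N$. Every path then has latency $1$, so this is an equilibrium and $W(0)\ge1$.

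Now close the straight connectors. There remain $N$ disjoint paths, each of which visits every lane once. Such a path, carrying the flow vector $u$, has latency
$$1-\theta+\frac{K\theta}Q\sum_j\langle A_j,u\rangle.$$
The $N$ flow vectors sum to $p$. By (5), the average of the $N$ path latencies is therefore $1-\theta+\theta^2/Q$. In equilibrium, the unit demand experiences the smallest of these latencies, so
$$W(\tau)\le1-\theta+\theta^2/Q.$$
Since $\theta$ can be any rational number in $(0,1]$, equation (3) completes the proof. ∎

The common mix cannot be dropped, because separate sources let an anonymous toll tell the types apart.

**Example 1.** Take three roads ending at the destination, with latencies $z_1^1+z_1^2/k$, $\ z_2^1/k+z_2^2$ and $1$. Type $j\in\{1,2\}$ has unit demand and its own source, joined to each road by a connector of latency zero. Placing type $j$ on road $j$ is an untolled equilibrium of cost $2$.

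Let $\theta=\min\{1,k/2\}$. Close the connector from source $j$ to road $j$, and charge $1-\theta/k$ on the connector from source $j$ to road $3-j$. In equilibrium, type $j$ sends $\theta$ on road $3-j$ and the rest on road $3$. By (3), the cost is $2/\Phi(k)$, so $\Gamma\ge\Phi(k)$.

Conversely, Lemma 4 with $Q=k$, $\alpha_i=\min_ja_i^j$ and $g_i=|\hat z_i|$ gives $W(0)\le\Phi(k)C^*$ on every network of asymmetry at most $k$. Thus, with unrestricted demands and $m\ge2$, the largest gain is $\Phi(k)$.

## V. PRICE OF ANARCHY WITH ORDERED TYPES

We now compare anonymous tolls with the optimum. The linear lower bound of [1], [4] uses two types that rank in opposite ways on two roads. For a fixed number of ordered types, the guarantee $4k^2/(3k+1)$ can be improved by a power of $k$, and a lifting shows where the improvement stops.

For $m\ge2$ and $k>4$, put
$$\rho=(k/4)^{1/(2^m-1)},\qquad\lambda=(k/4)^{1-1/(2^m-1)},\qquad\omega_j=\rho^{2^{j-1}-1}.$$
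Then $\rho>1$, and
$$\omega_1=1,\qquad\omega_{j+1}=\rho\,\omega_j^2,\qquad\omega_m^2=\lambda,\qquad k=4\rho\lambda.\tag{6}$$

**Theorem 3.** Consider networks with $m\ge2$ ordered types and asymmetry at most $k$, where $k>4$.

(a) On every such network, with arbitrary demands and an optimal routing $z^*$, the fixed anonymous toll $\tau_i=a_i^1\langle\omega,z_i^*\rangle$ satisfies
$$W(\tau)\le\frac{\rho+1}{\rho-1}\,\lambda\,C^*.$$

(b) There is such a network of $m$ parallel roads on which every anonymous toll has $W(\tau)\ge\lambda C^*>0$.

For fixed $m$, the ratio of the two bounds tends to $1$ as $k\to\infty$. Setting all weights $\omega_j$ to $1$ in (a) would give the toll of [1, Theorem 3]. We prove (a) in Appendix C.

*Proof of (b).* Give type $j$ the demand $D_j=2^{1-j}/\omega_j$. The latencies are
$$c_i(z_i)=\frac1{D_{i+1}}\Big(\frac1k\sum_{j\le i}z_i^j+\sum_{j>i}z_i^j\Big)\quad(i<m),\qquad c_m(z_m)=2^{m-2}|z_m|.$$
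Place type $i$ on road $i$. By (6), road $i<m$ contributes $D_i^2/(kD_{i+1})=2^{-i}/\lambda$ to the social cost, and road $m$ contributes $2^{m-2}D_m^2=2^{-m}/\lambda$. Hence
$$0<C^*\le(1-2^{-m})/\lambda.$$

For $i<m$, let $v_i$ consist of the whole demand of type $i+1$. Let $v_m$ consist of the whole demand of type $1$. Lemma 2, with $\sigma=1$, $u=\sum_iv_i$ and $F=x$, gives a lifting $Z$. Under $Z(x)$, road $i<m$ has latency at least $\min\{1,x_i/D_{i+1}\}$, so it contributes at least $x_i-D_{i+1}/4$. Road $m$ contributes $2^{m-2}x_m^2\ge x_m-2^{-m}$. Since $D_1=1$,
$$C(Z(x))\ge\sum_jD_j-\frac14\sum_{j\ge2}D_j-2^{-m}\ge1-2^{-m}.$$
Lemma 1 finishes the proof. ∎

## VI. CONCLUSION AND FUTURE WORK

With affine latencies, anonymous tolls can do no more for the worst equilibrium on parallel roads than they can with one vehicle type. On a series-parallel network they can never halve its cost. On general networks with a common mix, their largest benefit is an explicit function of $m$ and $k$ that stays bounded for fixed $m$.

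Three questions remain. Our series-parallel constructions use many types and large asymmetry, so the exact gain for fixed $d$, $m$ and $k$ is open. Theorem 3 leaves a gap for moderate $k$. Finally, we have not treated latencies of higher degree.

## APPENDIX

For a set $S$ of types, let $\mu(S)$ be its total demand, and write $u(S)=\sum_{j\in S}u^j$. Let $H_0(S)$ be a single untolled road with latency $z_i(S)/\mu(S)$.

### A. Proof of Tightness in Theorem 1

*Construction.* Fix $M\ge2$, and put $\eta=1-1/M$ and $\delta=1/(d+1)$. The types are the elements of $[M]^d$, each with demand $M^{-d}$.

Let $1\le h\le d$, and let $S=[M]^h\times S'$ be a nonempty set of types. Let $S_r$ consist of its members whose $h$th coordinate is $r$. We define a network $H_h(S)$, together with its tolls, in three steps.

1. For $r\in[M]$, stage $r$ is the parallel composition of $H_0(S_r)$ and $H_{h-1}(S\setminus S_r)$.
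2. Entering the second branch costs an additional toll $\delta$, charged on each road that leaves the source of that branch.
3. The $M$ stages are joined in series, and all latencies and tolls are divided by $M$.

Our network is $H_d([M]^d)$, which has depth at most $d$.

*Without tolls.* At stage $r$, send $S_r$ through the first branch, and send $S\setminus S_r$ recursively through the second. Call this routing $\hat z$. By induction, every path has latency $1$. So $\hat z$ is an equilibrium and $W(0)\ge1$.

*With tolls.* Fix any routing and any copy of $H_h(S)$. We measure costs in the units of that copy, ignoring the tolls and scalings added at higher levels. Let $u$ be the flow vector crossing it, $\pi\ge0$ the least tolled cost of a path across it, and $R$ the revenue collected in it. We claim that
$$\pi\le\frac{u(S)}{\mu(S)},\qquad R\ge\eta^h\mu(S)\sum_{l=1}^h\delta(\pi-l\delta).\tag{7}$$

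Both statements are clear for $h=0$. For $h\ge1$, let $\pi_r$ and $R_r$ be the corresponding quantities for stage $r$ before the division by $M$. Then $\pi$ and $R$ are their averages over $r$. The first branch gives
$$\pi_r\le u(S_r)/\mu(S_r)=M\,u(S_r)/\mu(S).$$
Averaging proves the first statement.

Let $u',\pi',R'$ refer to the copy of $H_{h-1}(S\setminus S_r)$ in stage $r$. We have $\pi'\ge\pi_r-\delta$ and $\mu(S\setminus S_r)=\eta\mu(S)$. The first statement for that copy gives $|u'|\ge\eta\mu(S)\pi'\ge\eta^h\mu(S)\pi'$. Together with the second statement for that copy, this yields
$$R_r=\delta|u'|+R'\ge\eta^h\mu(S)\sum_{l=0}^{h-1}\delta(\pi'-l\delta)\ge\eta^h\mu(S)\sum_{l=1}^h\delta(\pi_r-l\delta).$$
Averaging over $r$ proves (7).

In a tolled equilibrium $z$ of the whole network, the unit demand incurs the cost $\pi\le1$. Hence
$$C(z)=\pi-R\le\pi-\eta^d\sum_{l=1}^d\delta(\pi-l\delta).$$
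The right side is increasing in $\pi$, because $d\delta<1$. At $\pi=1$ it equals $1-\eta^d\beta_d$. Thus $\Gamma\ge1/(1-\eta^d\beta_d)$, which tends to $2(d+1)/(d+2)$ as $M\to\infty$.

*Finite asymmetry.* On each road of nonconstant latency, replace the zero coefficients by $\epsilon>0$. Then rescale that road's coefficients so that its latency under $\hat z$ is unchanged. The asymmetry is now finite, and $\hat z$ is still an untolled equilibrium of cost $1$.

As $\epsilon\to0$, the latencies converge uniformly on the compact set $\mathcal Z$. By (1), every limit point of tolled equilibria of the perturbed networks is a tolled equilibrium of the original network. Their worst costs $W_\epsilon(\tau)$ therefore satisfy $\limsup_{\epsilon\to0}W_\epsilon(\tau)\le W(\tau)$. ∎

### B. Proof of Proposition 1

The types are the elements of $[3]^h$, each with demand $3^{-h}$. Let $B_0(S)=H_0(S)$. For $l\ge1$ and $S=[3]^l\times S'$, split $S$ by its $l$th coordinate into $S_1,S_2,S_3$. The network $B_l(S)$ has terminals $s,s'$ and inner nodes $s_1,s_2$. It contains:

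- copies of $B_{l-1}(S_1)$ from $s$ to $s_1$ and from $s_2$ to $s'$;
- a copy of $B_{l-1}(S_2)$ from $s_1$ to $s'$;
- a copy of $B_{l-1}(S_3)$ from $s$ to $s_2$;
- a *bridge* of latency zero from $s_1$ to $s_2$.

All latencies are then halved. Our network is $B_h([3]^h)$.

Without tolls, route recursively as follows. The types in $S_1$ take $s\,s_1\,s_2\,s'$, those in $S_2$ take $s\,s_1\,s'$, and those in $S_3$ take $s\,s_2\,s'$. Types outside $S$ do not affect a copy of $B_l(S)$ and may cross it on any path. By induction, every path has latency $1$, so $W(0)\ge1$.

Now close all bridges. For a copy of $B_l(S)$ crossed by the flow vector $u$, let $\pi$ be the least latency of an open path across it, in that copy's units. We claim that
$$\pi\le(3/4)^l\,u(S)/\mu(S).$$
This is clear for $l=0$. For $l\ge1$, average over the two open routes and account for the halving. This shows that $\pi$ is at most one quarter of the sum of the values for the four subnetworks. No vehicle crosses both copies of $B_{l-1}(S_1)$, so the induction hypothesis gives
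$$\pi\le\frac14\Big(\frac34\Big)^{l-1}\frac{u(S_1)+u(S_2)+u(S_3)}{\mu(S)/3}=\Big(\frac34\Big)^l\frac{u(S)}{\mu(S)}.$$
Thus $W(\tau)\le(3/4)^h$. The perturbation in Appendix A makes the asymmetry finite with an arbitrarily small loss. ∎

### C. Proof of Theorem 3(a)

Let $z$ be an equilibrium under $\tau$. Each type $j$ uses cheapest paths, so
$$\sum_i\big(c_i(z_i)+\tau_i\big)\big(z_i^{*j}-z_i^j\big)\ge0.$$
Multiplying by $\omega_j$ and summing over $j$ gives $C(z)\le\sum_iE_i$, where
$$E_i=c_i(z_i)|z_i|+\big(c_i(z_i)+\tau_i\big)\langle\omega,z_i^*-z_i\rangle.$$

Fix a road and omit its index. Put
$$Y=\langle\omega,z^*\rangle,\qquad X=\sum_{j\ge2}(\omega_j-1)z^j,\qquad\kappa=\max_{j\ge2}\frac{a^j}{\omega_j-1}.$$
Since $\tau=a^1Y$ and $\omega_1=1$,
$$E=b(Y-X)+\Big[a^1z^1(Y-X)+a^1Y\big(Y-\langle\omega,z\rangle\big)\Big]+(Y-X)\sum_{j\ge2}a^jz^j.$$
The first term is at most $bY\le\omega_mb|z^*|\le\lambda b|z^*|$. The bracket is at most $a^1Y^2$, because $X\ge0$ and $\langle\omega,z\rangle\ge z^1$. The last term is nonpositive if $X\ge Y$, and otherwise is at most $\kappa X(Y-X)\le\kappa Y^2/4$. The Cauchy–Schwarz inequality gives $Y^2\le|z^*|\sum_l\omega_l^2z^{*l}$. Hence
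$$E\le|z^*|\Big(\lambda b+\sum_l\big(a^1+\kappa/4\big)\,\omega_l^2\,z^{*l}\Big).\tag{8}$$

We claim that, for every type $l$,
$$\big(a^1+\kappa/4\big)\,\omega_l^2\le\frac{\rho+1}{\rho-1}\,\lambda\,a^l.\tag{9}$$
Let $j\ge2$ attain the maximum defining $\kappa$, and recall that $a^1\le a^l$.

If $j\le l$, then $a^j\le a^l$, $\ \omega_j\ge\rho$ and $\omega_l^2\le\lambda$. The left side of (9) is then at most
$$\Big(1+\frac1{4(\rho-1)}\Big)\lambda a^l.$$

If $j>l$, then $a^j\le ka^l$. By (6), we have $\omega_j-1\ge\rho\omega_l^2-1\ge(\rho-1)\omega_l^2$ and $\omega_l^2\le\omega_m/\rho\le\lambda/\rho$. The left side of (9) is then at most
$$\Big(\omega_l^2+\frac k{4(\rho-1)}\Big)a^l\le\Big(\frac1\rho+\frac\rho{\rho-1}\Big)\lambda a^l.$$

In both cases (9) follows. Substituting it into (8) gives $E_i\le\frac{\rho+1}{\rho-1}\lambda\,|z_i^*|\,c_i(z_i^*)$, and summing over the roads completes the proof. ∎
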